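# Undecidability in Newsvendor-Type Models Just Above the Contraction Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision maker repeatedly chooses a fixed quantile of all data observed so far, and each decision affects the distribution of the next observation. Lee, Homem-de-Mello and Kleywegt proved that, for finitely supported data, the decisions converge to a self-consistent value if a contraction constant $\alpha$ and a stability constant $\kappa$ satisfy $\alpha\kappa<1$. They also proved convergence when the dependence is stochastically decreasing and the self-consistent value is always sufficiently likely. We show that an arbitrarily small relaxation of the contraction or the monotonicity lets the process simulate any Turing machine. Fix a rational critical ratio and $\varepsilon>0$. From each machine we construct demand distributions on a fixed number of integers, with a unique self-consistent decision, with $\alpha\kappa\le1+\varepsilon$, and with all distributions within total variation distance $\varepsilon$ of one another. The decisions converge with probability at least $1-\varepsilon$ if the machine halts, and at most $\varepsilon$ otherwise. Thus, on this class, no algorithm approximates the probability of convergence with error below $1/2-\varepsilon$, and no computable function bounds the time to convergence.

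## 1 Introduction

### 1.1 Quantiles Learned from Their Own Data

A newsvendor with critical ratio $\gamma\in(0,1)$ who believes that demand has distribution function $F$ orders a quantity in

$$\Psi_\gamma(F):=\{q\in\mathbb R: F(q-)\le\gamma\le F(q)\}.$$

Seat protection levels and staffing levels are often set by the same rule. In each case the decision may influence the quantity being forecast. Lee et al. (2012) study a decision maker who overlooks this influence and keeps using the empirical distribution. Let $G(q,\cdot)$ be the true distribution function of the observation that follows decision $q$.

**Iterative decision process (IDP)**

Initialization: There are no data, and $q^0$ is an arbitrary decision.

For $k=0,1,2,\dots$:

Step 1: Draw $X^{k+1}$ with conditional distribution $G(q^k,\cdot)$ given the past.

Step 2: Let $\hat H^{k+1}$ be the empirical distribution of $X^1,\dots,X^{k+1}$.

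Step 3: Set $q^{k+1}:=\min\Psi_\gamma(\hat H^{k+1})$.

A decision $q$ is a *fixed point* if $q\in\Psi_\gamma(G(q,\cdot))$. At such a decision the data confirm the decision maker's choice.

### 1.2 Earlier Results

Cooper et al. (2006) analyzed feedback of this kind in revenue management. Lee et al. (2012) treated the empirical distribution and gave two sufficient conditions for convergence to a fixed point, which we recall in Section 2. They also gave an oscillating example in which the fixed point is never observed. Their experiments suggest that convergence extends beyond their hypotheses.

Related processes describe the growth of social groups (Alon et al., 2016). Feldheim and Feldheim (2018) prove that the empirical distribution in one such process converges for every distribution of the candidates. They view the empirical quantile as a random walk in a changing environment, and we use the same view.

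Contraction thresholds also appear in performative prediction. Perdomo et al. (2020) show that retraining with a smooth, strongly convex loss converges when a certain modulus is below one, and can fail when it equals one. The lower bound closest to ours is that of Anagnostides et al. (2026). They prove that finding an approximate fixed point is PPAD-hard when the modulus is slightly above one and the dimension is part of the input. In our examples the decision is a scalar, the fixed point is unique and known, and the question whether the process reaches it is undecidable.

Reduction from counter machines (Minsky, 1967) is a standard route to undecidability. Gamarnik (2002) uses it for constrained random walks in an orthant. Andrade et al. (2022) prove that replicator dynamics in matrix games is Turing complete. In the IDP, however, the entire history affects the next observation only through the location of one quantile. Moreover, in our examples every transition is close to one fixed nondegenerate distribution, so no individual step can be relied on.

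### 1.3 Goals of the Paper

One would like to replace the sufficient conditions of Lee et al. (2012) by a test that tells, from the table of probabilities $G$, whether the IDP is likely to converge. Theorem 1 and Corollary 1 show that no such test exists. This holds for every rational $\gamma$, with a fixed number of support points, and for families that come arbitrarily close to satisfying both sets of sufficient conditions at once. In particular, the constant $1$ in the condition $\alpha\kappa<1$ cannot be increased.

The mechanism is as follows. Equal observations form a block in the sorted sample, and the quantile performs a random walk across these blocks. Blocks with opposite small drifts form a well. The walk almost always leaves a well on its shorter side, after a time exponential in the length of that side. The observations collected during this time deepen other wells. As a result, *iterated logarithms* of the observation counts follow a deterministic rule, with error probabilities that are summable over the whole future. We show that this rule can carry out any computation.

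Section 2 reviews the sufficient conditions. Section 3 describes the deterministic rule. Section 4 realizes it by an IDP and proves the main result. Section 5 discusses its scope. The probabilistic estimates are proved in the Appendix.

## 2 Conditions for Convergence

### 2.1 The Contraction and Monotonicity Conditions

We number the assumptions as in the April 2009 manuscript of Lee et al. (2012). Write $d_{\mathcal W_1}(F,H):=\int|F(x)-H(x)|\,dx$.

**Assumption 1** *All the distributions $G(q,\cdot)$ are supported on one finite set $\mathcal X=\{x_1<\dots<x_n\}$.*

**Assumption 2** *For some $q^\bullet$, the distribution $G^\bullet:=G(q^\bullet,\cdot)$ satisfies $\Psi_\gamma(G^\bullet)=\{q^\bullet\}$.*

**Assumption 3** *For some $\alpha\in[0,1)$ and all $q\in\mathbb R$, $d_{\mathcal W_1}(G(q,\cdot),G^\bullet)\le\alpha|q-q^\bullet|$.*

Call $\kappa$ a *stability constant* if $|q-q^\bullet|\le\kappa\,d_{\mathcal W_1}(F,G^\bullet)$ for every distribution $F$ and every $q\in\Psi_\gamma(F)$.

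**Assumption 4** *Some stability constant satisfies $\alpha\kappa<1$.*

**Assumption 5** *If $q\le q'$, then $G(q,x)\le G(q',x)$ for all $x$.*

**Assumption 6** *The infimum over $q$ of the mass that $G(q,\cdot)$ gives to $q^\bullet$ exceeds both $\gamma-G^\bullet(q^\bullet-)$ and $G^\bullet(q^\bullet)-\gamma$.*

Lee et al. (2012) prove that $q^k\to q^\bullet$ w.p.1 under Assumptions 1–4, and also under Assumptions 1, 2, 5 and 6.

### 2.2 A Rate Below the Threshold

For comparison with Corollary 1, we record a routine quantitative form of the first of these results.

**Proposition 1** *Suppose that Assumptions 1–4 hold, and let $\beta:=(1-\alpha\kappa)/2$. Then $\mathbb E|q^k-q^\bullet|\le2\kappa(x_n-x_1)\beta^{-1}k^{-\beta}$ for all $k\ge1$.*

**Proof**

Let $e_k:=\mathbb E|q^k-q^\bullet|$ and $\bar G^k:=k^{-1}\sum_{j=0}^{k-1}G(q^j,\cdot)$. Orthogonality of martingale differences gives $\mathbb E\,d_{\mathcal W_1}(\hat H^k,\bar G^k)\le(x_n-x_1)k^{-1/2}$. The term $j=0$ contributes at most $(x_n-x_1)/k$ to $d_{\mathcal W_1}(\bar G^k,G^\bullet)$. Hence

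$$e_k\le\frac{\alpha\kappa}{k}\sum_{j=1}^{k-1}e_j+2\kappa(x_n-x_1)k^{-1/2}.$$

The bound follows by induction, since $\sum_{j=1}^{k-1}j^{-\beta}\le k^{1-\beta}/(1-\beta)$, $\alpha\kappa\le(1-\beta)^2$ and $\beta\le1/2$. □

## 3 Computation on a Path

A quantile moves along a line, so we need a model of computation in which a single token moves along a path. We reach it in two steps. The signs $-$ and $+$ stand for left and right, and Turing machines start on a blank tape.

### 3.1 Vector Walks

A *vector walk* is a finite path of *stations* joined by *links*. Its rightmost station is the exit. Each link carries a vector in $\{-1,0,1\}^d$. The token holds a vector $y\in\mathbb Z^d$, and whenever it crosses a link, in either direction, the link's vector is added to $y$.

Each station $s$ other than the exit has a set $B_s$ of coordinates and a direction $\sigma_s$. The token leaves $s$ in direction $\sigma_s$ if $y_i\ge0$ for some $i\in B_s$, and in the opposite direction otherwise. It starts at the leftmost station $0$, which has $B_0=\varnothing$ and $\sigma_0=-$.

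**Lemma 1** *There are a vector walk and a computable map from Turing machines $M$ to initial vectors $y^0$ such that the token reaches the exit if and only if $M$ halts. All coordinates of $y$ stay at most $1$.*

**Proof**

By Minsky (1967), there is a fixed program with two nonnegative integer counters, and a computable assignment of initial counter values to each $M$, such that the program halts if and only if $M$ does. Apart from *halt*, it has two kinds of instructions. An *increment* adds one to a counter and passes to a specified instruction. A *test* passes to one instruction if a counter is zero, and otherwise decrements that counter and passes to another. Insert in every transition a new *jump* instruction, which changes no counter. Then no instruction passes to itself, and tests are entered only from jumps.

Each increment or jump gives one *rule*. Each test gives a zero rule and a decrement rule. List the rules so that each decrement rule directly follows the zero rule of the same test. For a configuration of the program and a rule $j$, put

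$$\varphi_j:=-\mathbb I_{\{\text{the current instruction is not that of rule }j\}}-c_j,$$

where $c_j$ is the value of the tested counter if $j$ is a zero rule, and $c_j=0$ otherwise. Put also $\varphi_{\rm halt}:=-\mathbb I_{\{\text{the program has not halted}\}}$. All coordinates of $\varphi$ are nonpositive.

Applying rule $j$ adds a fixed vector $f_j$ to $\varphi$. Its entries lie in $\{-1,0,1\}$. This needs checking only for the coordinate of a zero rule, which changes by $1$ when its test is entered, by $-1$ or $0$ when the test is left, and by at most $1$ in absolute value otherwise.

The vector $y$ has the coordinates of $\varphi$, initially equal to $2\varphi$, and one more coordinate $y_{\rm dir}$, initially $-1$. From left to right, the links are:

1. an opening link, which adds $-1$ to $y_{\rm dir}$;
2. for each rule $j$ in order, a link with vector $-f_j$ followed by a link with vector $f_j$;
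3. a closing link, which adds $1$ to $y_{\rm dir}$;
4. a link to the exit, with vector zero.

The station just before the exit has $B_s=\{\rm halt\}$ and $\sigma_s=+$. Every other interior station has $\sigma_s=-$. Its set is $\{{\rm dir},j\}$ if it is the right end of the second link of rule $j$, and $\{\rm dir\}$ otherwise.

During a forward sweep $y_{\rm dir}=-2$, and the token arrives at the right end of the pair of links of rule $j$ holding $2\varphi$. If $\varphi_j<0$, it continues. If $\varphi_j=0$, it crosses the second link leftward and then rightward. It now holds $2(\varphi+f_j)$, and it continues because the instruction has changed. This is a correct step of the program. In particular, a decrement rule is applied only if the preceding zero rule was not, so the counter is positive. Each forward sweep applies at least one rule unless the program has halted.

After the closing link, the token exits if the program has halted. Otherwise it recrosses that link, which makes $y_{\rm dir}=0$, and travels straight back to station $0$. It arrives holding $2\varphi$ and $y_{\rm dir}=-1$. Throughout, $y_{\rm dir}\le0$, and the other coordinates have the form $2\varphi$ or $2\varphi\pm f_j$, so they are at most $1$. □

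### 3.2 Height Walks

Observation counts never decrease, so we next remove the subtractions. A *height walk* is a path with vertices $0,\dots,m+1$, where $m+1$ is the exit. Each edge has a color in $\{1,\dots,P\}$. Each vertex $v\le m$ has nonempty sets of colors $A_v^-$ and $A_v^+$. If $v$ has an edge on side $\sigma$, the color of that edge belongs to $A_v^\sigma$.

Color $i$ has a *height* $z_i\in\{0,1,2,\dots\}$, and we write $z(A):=\max_{i\in A}z_i$. The token starts at $0$. From $v$ it moves to the side $\sigma$ on which $z(A_v^\sigma)$ is smaller, and the height of the color it crosses increases by $4$.

**Lemma 2** *There are a height walk and a computable map from Turing machines $M$ to initial heights $z^0$ such that the token never meets a tie, is never directed left from $0$, and reaches the exit if and only if $M$ halts.*

**Proof**

We subdivide the vector walk of Lemma 1. The colors are the coordinates $1,\dots,d$, a reference color $*$, and *guide* colors $\rho_0,\dots,\rho_{J+1}$, where $J=2d+2$.

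Replace each link, with vector $w$, by edges colored $\rho_0,\rho_1,\dots,\rho_{J+1}$ in this order. Into the $2d+1$ gaps between $\rho_1,\dots,\rho_J$ insert one edge of color $*$ and $1+w_i$ edges of each color $i$, with at most one edge per gap.

Besides the color of the adjacent edge on side $\sigma$, the set $A_v^\sigma$ contains the following colors. If $v$ is interior to a link, it contains the nearest guide color on side $\sigma$. If $v$ is a station $s$, it contains $*$ when $\sigma=\sigma_s$, and the colors in $B_s$ when $\sigma=-\sigma_s$.

We maintain the following relations at stations, with an integer $t$ that increases by one for each link crossed:

$$z_{\rho_0}=z_{\rho_{J+1}}=4t,\qquad z_*=4t+1,\qquad z_i=4(t+y_i)+2,\qquad z_{\rho_1}=\dots=z_{\rho_J}=4t+3.\tag{1}$$

They define $z^0$ once the initial $t$ is chosen so that all heights are nonnegative.

At station $s$, the maximum on side $\sigma_s$ is $4t+1$. The maximum on the other side is at least $4t+2$ if $y_i\ge0$ for some $i\in B_s$, and is $4t$ otherwise. Thus the token leaves in the direction prescribed by the vector walk.

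After the first edge of the link, the maximum behind the token is $4t+4$ and the maximum ahead is $4t+3$, so it continues. At all later interior vertices the maximum behind is at least $4t+7$. Ahead, guide and reference colors have height at most $4t+3$. A coordinate color about to be crossed has height at most $4t+6$, because its height after the complete link is $4(t+1+y_i+w_i)+2\le4t+10$. Hence the token crosses the whole link, and (1) holds again with $t+1$ and $y+w$. □

From now on this height walk is fixed. Only $z^0$ depends on $M$.

## 4 Asymptotic Behavior Above the Threshold

### 4.1 The Quantile as a Random Walk

Let $N^k(x)$ count the observations among $X^1,\dots,X^k$ that equal $x$, and let

$$D^k(x):=\gamma k-\sum_{x'<x}N^k(x').$$

We omit $k$ when the current period is meant. For $k\ge1$,

$$q^k=x\iff0<D^k(x)\le N^k(x),\qquad\qquad D^{k+1}(x)-D^k(x)=\gamma-\mathbb I_{\{X^{k+1}<x\}}.\tag{2}$$

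The increments have absolute value less than one. Consequently the decision cannot jump over a point that has already been observed.

### 4.2 The Family of Distributions

**Support points.** Each vertex $v\le m$ receives four consecutive points $r_v^-<b_v^-<b_v^+<r_v^+$, except that $r_0^-$ is omitted. The vertices are placed in increasing order. We call the $b_v^\pm$ *banks*, the $r_v^\pm$ *rims*, and all of them *machine points*. We add three points $x_1,x_2,x_3$ below them and two points $x_{n-1},x_n$ above them. Thus $n=4m+8$, $x_4=b_0^-$ and $x_5=b_0^+$. The fixed point will be $q^\bullet:=x_{n-1}$.

Each machine point has a set of colors. For a bank, $A(b_v^\sigma):=A_v^\sigma$. For a rim, $A(r_v^\sigma)$ consists of the color of the edge on side $\sigma$ of $v$. The *targets* of a rim of color $i$ are the machine points $x$ of all *other* vertices with $i\in A(x)$. Banks have no targets.

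**Constants.** Fix rational $\gamma\in(0,1)$ and $\varepsilon\in(0,1/2)$. Put $\eta:=\min\{\varepsilon,\gamma,1-\gamma\}/10$ and $p:=\min\{\gamma,1-\gamma\}/2$. Take $K,c,k_0$ from Proposition A–2 in the Appendix, enlarging $k_0$ so that $k_0\ge(2/\eta)^{100}$. Set

$$\Delta:=\frac{\eta}{2k_0},\qquad\delta:=\eta\Delta,\qquad\pi:=\frac\delta n,\qquad Q:=\lceil n/\eta\rceil.$$

Let $x_1:=0$, and let $x_2,\dots,x_{n-2}$ be consecutive integers starting at $\lceil(Q+n)/\Delta\rceil$. Let $x_{n-1}:=x_{n-2}+Q$ and $x_n:=x_{n-1}+1$.

Choose an integer $C\ge1$ such that

$$(R/p+1)\left(2R\,p^{-2(R/p+1)}+1\right)\le e^{CR}\quad\text{for all }R\ge1,\tag{3}$$

and an integer $\Lambda\ge\max\{4/c,\ 5C(P+2)/\delta\}$. Height $h$ will be represented by counts between $L_h$ and $PU_h$, where

$$L_h:=\Lambda^{2h}L,\quad U_h:=\Lambda^{2h+1}L\quad(0\le h\le3),\qquad L_{h+4}:=2^{\lceil\delta L_h\rceil},\quad U_{h+4}:=2^{4CU_h}\quad(h\ge0).$$

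Here $L\ge(3n+2P)/\eta$ is an integer, taken sufficiently large in terms of the preceding constants. For such $L$,

$$\Lambda L_h\le U_h\quad\text{and}\quad\Lambda U_h\le L_{h+1}\quad\text{for all }h\ge0.\tag{4}$$

Indeed, for $h\le3$ this requires only $2^{\delta L}\ge\Lambda^8L$. If (4) holds at $h$, then both $U_{h+4}/L_{h+4}$ and $L_{h+5}/U_{h+4}$ are at least $2^{U_h}\ge\Lambda$.

Nothing so far depends on $M$. Given $z^0$, choose a rational $\nu\in(0,\delta]$ so small that, with $T:=\lceil K/\nu^2\rceil$, the numbers

$$p_x:=\frac{2L_{z^0(A(x))}}{cT}$$

sum to at most $\delta$ over the machine points $x$.

**Probabilities.** Let $G^\bullet$ put mass $\gamma-\Delta$ on $x_1$, mass $2\Delta$ on $q^\bullet$, and mass $1-\gamma-\Delta$ on $x_n$. Each $G(q,\cdot)$ is obtained from $G^\bullet$ by taking mass from $x_n$ and placing it as in Table 1.

| Decision $q$ | On $x_2$ | On $x_3$ | On machine points |
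|---|---|---|---|
| $x_1$ | $\Delta-\nu$ | $\eta$ | $p_x$ on each $x$ |
| $x_2$ | $\Delta-\nu$ | $\delta$ | $p_x$ on each $x$ |
| $x_3$ | $\Delta-\nu$ | $0$ | $0$ |
| $b_v^\pm$ or $r_v^\pm$ | $\Delta\pm\delta-\pi\cdot\#\{\text{targets of }q\text{ below }q\}$ | $0$ | $\pi$ on each target of $q$ |
| any other real number | $0$ | $0$ | $0$ |

Table 1: Mass moved from $x_n$.

All entries are nonnegative. The total mass moved is at most $2\eta$ in the first row and at most $\Delta+2\delta\le2\Delta$ in the others.

At a machine point $q$ with superscript $\pm$, the next observation is below $q$ with probability $\gamma\pm\delta$. By (2), the walk therefore has drift $\delta$ on the left half of each vertex and $-\delta$ on the right half. Each vertex is a well, and no observation falls on a vertex while the decision is there.

**Lemma 3** *The family $G$ satisfies Assumptions 1, 2, 3 and 6, and $q^\bullet$ is its only fixed point. One can take $\alpha\le\varepsilon$ and a stability constant $\kappa$ with $\alpha\kappa\le1+\varepsilon$. Any two members of the family are within total variation distance $\varepsilon$.*

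**Proof**

Assumption 1 is clear. We have $G^\bullet(q^\bullet-)=\gamma-\Delta$ and $G^\bullet(q^\bullet)=\gamma+\Delta$, and every member of the family gives mass $2\Delta$ to $q^\bullet$. This proves Assumptions 2 and 6.

If $q\in\{x_1,x_2,x_3\}$, then $G(q,q)<\gamma$. If $q$ is a machine point, then $G(q,q-)=G(q,q)=\gamma\pm\delta$. For all other $q$ we have $G(q,\cdot)=G^\bullet$. Thus there is no other fixed point.

Let $q\in\Psi_\gamma(F)$. Then $|F-G^\bullet|\ge\Delta$ on the open interval between $q$ and $q^\bullet$, so $\kappa:=1/\Delta$ is a stability constant.

Mass is moved a distance of at most $x_n-x_2\le Q+n\le(1+\eta)Q$. For $q=x_1$ this gives $d_{\mathcal W_1}(G(q,\cdot),G^\bullet)\le Q+n\le\Delta|q-q^\bullet|$. For $q\in\{x_2,\dots,x_{n-2}\}$ the distance is at most $(\Delta+2\delta)(1+\eta)Q$, while $|q-q^\bullet|\ge Q$. Hence Assumption 3 holds with $\alpha:=(1+2\eta)(1+\eta)\Delta\le\varepsilon$, and $\alpha\kappa\le1+4\eta$.

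Finally, all members of the family share a common part of mass at least $1-2\eta$. □

### 4.3 Simulation of the Height Walk

Say that the IDP is *centered at $v$* if its decision is a bank of $v$ and $|D(b_v^+)|<1$. The first lemma below shows that the IDP builds the initial configuration by itself, starting with no data. The second shows that it executes one move of the token. Both are proved in the Appendix.

**Lemma 4** *For any $q^0$ there is a stopping time $\tau$ such that, with probability at least $1-9\eta$, the following hold: $\tau$ is finite; $q^k\ne q^\bullet$ for $k_0\le k\le\tau$; the IDP is centered at $0$ at time $\tau$; and*

$$L_{z^0(A(x))}\le N^\tau(x)\le U_{z^0(A(x))}\quad\text{for every machine point }x.$$

**Lemma 5** *Suppose that with heights $z$ the token moves, without a tie, from $v$ to $v'$ across an edge of color $i$. Put $h:=z_i$. Suppose that at some stopping time the IDP is centered at $v$, and*

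$$1\le N(x)\le\sum_{j\in A(x)}U_{z_j}\quad\text{for every machine point }x,\tag{5}$$

$$N(x)\ge L_{z(A(x))}\quad\text{for every point }x\text{ of }v.\tag{6}$$

*Then the following holds with conditional probability at least $1-1/L_h$.*

1. *If $v'\le m$, the decisions remain at machine points until a finite stopping time at which the IDP is centered at $v'$. In the meantime, a machine point $x$ with $i\notin A(x)$ gains no observations. One with $i\in A(x)$ gains at most $U_{h+4}-U_h$, and it gains at least $L_{h+4}$ unless it belongs to $v$.*
2. *If $v'=m+1$, then $q^k\in\{x_{n-1},x_n\}$ for all large $k$.*

We can now prove the main result.

**Theorem 1** *There is an integer $n$ with the following property. For all rational $\gamma\in(0,1)$ and $\varepsilon\in(0,1/2)$ there are a set $\mathcal X$ of $n$ nonnegative integers, a point $q^\bullet\in\mathcal X$, an integer $k_0$, and an algorithm that converts each Turing machine $M$ into a family $G$ with rational probabilities on $\mathcal X$, equal to $G^\bullet$ for $q\notin\mathcal X$, such that:*

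1. *Assumptions 1, 2, 3 and 6 hold, and $q^\bullet$ is the only fixed point.*
2. *$\alpha\le\varepsilon$, and some stability constant satisfies $\alpha\kappa\le1+\varepsilon$.*
3. *Any two members of the family are within total variation distance $\varepsilon$. In particular, the inequality in Assumption 5 holds up to an additive $\varepsilon$.*
4. *If $M$ halts, then for every $q^0$, with probability at least $1-\varepsilon$, $q^k=q^\bullet$ for all large $k$.*
5. *If $M$ does not halt, then for every $q^0$, with probability at least $1-\varepsilon$, the sequence $\{q^k\}$ does not converge and $q^k\ne q^\bullet$ for all $k\ge k_0$.*

**Proof**

Use the family of Section 4.2. It is computable from $M$ because $z^0$, $\nu$ and the $p_x$ are. The first three statements are Lemma 3.

Apply Lemma 4, and then apply Lemma 5 to the successive moves of the token. We claim that, as long as no failure occurs, the following holds at each of the resulting stopping times. The IDP is centered at the token's vertex, (5) holds for the current heights, and

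$$N(x)\ge L_{z_j}\ \text{ for each machine point }x\text{ and each }j\in A(x),\tag{7}$$

*except possibly when the latest crossing of color $j$ departed from the vertex of $x$.*

Lemma 4 gives the claim initially. The exception never concerns the token's current vertex. Indeed, after leaving a vertex of a path along an edge of color $j$, the token can return only along that edge, which is a later crossing of color $j$. Thus (7) implies (6), and Lemma 5 applies. Its first statement restores (5) and (7) with $z_i$ replaced by $z_i+4$. This proves the claim.

Each pair of a color and a height is crossed at most once. By (4), the probability that any failure ever occurs is at most

$$9\eta+P\sum_{h\ge0}\frac1{L_h}\le9\eta+\frac{2P}{L}\le10\eta\le\varepsilon.$$

Suppose that there is no failure. If $M$ does not halt, the token moves forever by Lemma 2. The decision then changes infinitely often, and it avoids $q^\bullet$ from period $k_0$ on.

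If $M$ halts, the token exits, so $G(q^k,\cdot)=G^\bullet$ for all large $k$. On this event $\hat H^k\to G^\bullet$ w.p.1, by the strong law for bounded martingale differences. Since $G^\bullet(q^\bullet-)<\gamma<G^\bullet(q^\bullet)$, it follows that $q^k=q^\bullet$ eventually. □

### 4.4 Consequences for Convergence Tests and Rates

Fix $\gamma$ and $\varepsilon$ as in Theorem 1, and take $q^0=x_1$. Let $\mathcal G$ be the class of rational families on $\mathcal X$ that equal $G^\bullet$ for $q\notin\mathcal X$ and satisfy statements 1–3. Each is described by an $n\times n$ table.

**Corollary 1**

1. *No algorithm computes, for every $G\in\mathcal G$, the probability that $\{q^k\}$ converges with error less than $1/2-\varepsilon$.*
2. *There is no computable function $f$, defined on all tables, such that*
$$\mathbb P\left[q^k=q^\bullet\text{ for all }k\ge f(G)\right]\ge1/2$$
*for every $G\in\mathcal G$ with $\mathbb P[q^k\to q^\bullet]\ge1-\varepsilon$.*

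**Proof**

Comparing such an approximation with $1/2$ would decide whether $M$ halts. This proves the first statement.

Suppose that $f$ exists. Given $M$, construct $G$ and put $k:=\max\{k_0,f(G)\}$. The rational number $\mathbb P[q^k=q^\bullet]$ can be computed by listing all histories of length $k$. It is at least $1/2$ if $M$ halts and at most $\varepsilon$ otherwise, so halting would again be decidable. □

**Remark:** When $\alpha\kappa<1$, Proposition 1 gives an explicit polynomial rate. When only $\alpha\kappa\le1+\varepsilon$ is known, even an Ackermann function of the bit length of the table fails to bound the median time to convergence, among families that converge with probability at least $1-\varepsilon$.

## 5 Conclusions

Neither convergence theorem of Lee et al. (2012) survives a fixed tolerance, however small, in its contraction or monotonicity hypothesis. Other sufficient conditions can of course be found. By Theorem 1, however, any decidable condition that guarantees convergence must omit families that converge with probability at least $1-\varepsilon$ and nearly satisfy both theorems.

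Our examples are worst cases. Their support points are unevenly spaced, many of their probabilities are zero or very small, and $G$ is not continuous in $q$. The result does not apply to families that give positive mass to every support point, or to the location families in the experiments of Lee et al. (2012).

We separate convergence probabilities near one from those near zero. We have not shown that it is undecidable whether the probability is *exactly* one, which would require following the process after a simulation error. We also leave open the boundary case $\alpha\kappa=1$ and the smallest possible value of $n$.

# Appendix

## A–1 General Results for Random Walks

The first proposition collects two standard exponential bounds.

**Proposition A–1** *Let $\zeta_1,\zeta_2,\dots$ be adapted random variables with values in an interval of length one and conditional means at least $\mu>0$. Let $Z_j:=\zeta_1+\dots+\zeta_j$ and $Z_0:=0$. For real $s,R>0$ and integer $J\ge1$,*

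$$\mathbb P\left[Z_j\le\mu j/2\text{ for some }j\ge s\right]\le e^{-\mu^2s/2},\tag{A–1}$$

$$\mathbb P\left[Z_j-Z_l\le-R\text{ for some }0\le l<J\text{ and }j>l\right]\le Je^{-8\mu R}.\tag{A–2}$$

**Proof**

By the lemma of Hoeffding (1963), $\exp\{-\lambda(Z_j-\mu j)-\lambda^2j/8\}$ is a supermartingale for every $\lambda>0$. The maximal inequality with $\lambda=2\mu$ gives (A–1). With $\lambda=8\mu$, applied from each starting index $l$, it gives (A–2). □

We apply these bounds to the periods in which the decision lies in a given set. Such periods are selected before their observations are drawn, so the bounds on conditional means are preserved. If only finitely many periods are selected, we continue the sequence with its largest possible value.

**Proposition A–2** *Let $\gamma,\eta\in(0,1)$. There are integers $K,k_0\ge1$ with $e^{-K/2}\le\eta/2$, and a rational $c\in(0,1)$, such that the following holds for every $\mu\in(0,\gamma)$. Let $W$ be a random walk from $0$ whose steps are $\gamma-1$ with probability $\gamma-\mu$ and $\gamma$ otherwise. Put $O_k:=\#\{0\le j<k:W_j\le0\}$ and $T_\mu:=\lceil K/\mu^2\rceil$. Then, with probability at least $1-\eta$,*

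$$W_{T_\mu}\ge\mu T_\mu/2,\qquad O_{T_\mu}\ge cT_\mu,\qquad W_k\le k^{0.55}\ \text{ and }\ O_k\ge k^{0.9}\quad(k_0\le k\le T_\mu).$$

**Proof**

Fix $K$ as stated. By (A–1), the first inequality fails with probability at most $\eta/2$. Let $\mathcal E$ be the event that one of the others fails.

Consider first the law $\mathbb P_0$ with $\mu=0$. Sparre Andersen's identity states that, for $1\le j\le k$,

$$\mathbb P_0[O_k=j]=\mathbb P_0[W_1,\dots,W_{j-1}\le0]\;\mathbb P_0[W_1,\dots,W_{k-j}>0].$$

For steps with mean zero and finite positive variance, the two factors are $O(j^{-1/2})$ and $O((k-j+1)^{-1/2})$; see Feller (1971, Sections XII.7, XII.8 and XVIII.5). Summing gives $\mathbb P_0[O_k\le s]\le C_0\sqrt{s/k}$ for all $k$ and $s>0$, with $C_0$ depending only on $\gamma$.

The Borel–Cantelli lemma along powers of two, with $s=(2k)^{0.9}$, shows that $O_k\ge k^{0.9}$ eventually w.p.1. The law of the iterated logarithm shows that $W_k\le k^{0.55}$ eventually w.p.1. Therefore $\mathbb P_0[\mathcal E]$ can be made arbitrarily small, uniformly in $T_\mu$, by taking $c$ small and $k_0$ large.

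The likelihood ratio of the first $T_\mu$ steps has second moment

$$\left(1+\frac{\mu^2}{\gamma(1-\gamma)}\right)^{T_\mu}\le\exp\left\{\frac{K+1}{\gamma(1-\gamma)}\right\}$$

under $\mathbb P_0$. By the Cauchy–Schwarz inequality, $c$ and $k_0$ can be chosen so that $\mathbb P_\mu[\mathcal E]\le\eta/2$ for all $\mu$. □

## A–2 Auxiliary Results

### Proof of Lemma 4

The idea is that a long block of observations at $x_3$ forms early. It keeps the decision below the machine points while they are being filled.

*Step 1: An auxiliary process.* Run the IDP from $q^0=x_1$, using $G(\min\{q^k,x_3\},\cdot)$ in place of $G(q^k,\cdot)$. In this process an observation is below $x_2$ with conditional probability $\gamma-\Delta$, and below $x_3$ with conditional probability $\gamma-\nu$.

Hence $W'_k:=D^k(x_2)$ and $W_k:=D^k(x_3)$ are walks as in Proposition A–2, with $\mu=\Delta$ and $\mu=\nu$ respectively, and $T_\nu=T$. Their occupation counts $O'_k$ and $O_k$ are the numbers of periods before $k$ with decision $x_1$ and with decision at most $x_2$. Outside an event of probability $2\eta$, the conclusions of that proposition hold for both walks.

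*Step 2: The decision stays at most $x_3$.* Apply (A–1) twice to indicators of observations equal to $x_3$. The first $j$ periods with decision $x_1$ produce more than $\eta j/2$ such observations, for all $j\ge k_0^{0.6}$. The first $j$ periods with decision at most $x_2$ produce more than $\delta j/2$, for all $j\ge\Delta^{-2.7}$. The probability that either statement fails is at most

$$e^{-\eta^2k_0^{0.6}/2}+e^{-\eta^2\Delta^{-0.7}/2}\le2\eta.$$

Let $k_0\le k\le T$. If $k\le\Delta^{-3}$, then $T_\Delta\ge\Delta^{-2}\ge\max\{k_0,k^{2/3}\}$. Thus $O'_k\ge\min\{k,T_\Delta\}^{0.9}\ge k^{0.6}$, and $N^k(x_3)\ge\eta k^{0.6}/2$. If $k>\Delta^{-3}$, then $O_k\ge k^{0.9}\ge\Delta^{-2.7}$, and $N^k(x_3)\ge\eta\Delta k^{0.9}/2\ge\eta k^{0.56}/2$. Since $k_0\ge(2/\eta)^{100}$, in both cases

$$N^k(x_3)\ge k^{0.55}\ge W_k.$$

By (2), $q^k\le x_3$ for $k_0\le k\le T$. Moreover $q^T=x_3$, because $W_T\ge\nu T/2$.

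*Step 3: The counts at time $T$.* Let $x$ be a machine point and $g:=z^0(A(x))$. Between $\lceil cT\rceil$ and $T$ of the first $T$ periods have decision at most $x_2$. Each of them produces $x$ with conditional probability $p_x$, and no other period does.

Thus $N^T(x)$ lies between two binomial variables with success probability $p_x$ and with $\lceil cT\rceil$ and $T$ trials. Their means lie between $2L_g$ and $2L_g/c\le U_g/2$. By Chebyshev's inequality, $L_g\le N^T(x)\le U_g$ outside an event of probability $3/L$. Summing over $x$ costs at most $\eta$.

*Step 4: Return to the true process.* The laws of the first observation in the two processes differ by at most $2\eta$ in total variation. While the observations agree, the laws of each later one differ by at most $2\Delta$, and they coincide if the decision is at most $x_3$. We can therefore couple the processes so that the first $k_0$ observations agree outside an event of probability $2\eta+2\Delta k_0=3\eta$. By Step 2, they then agree through time $T$.

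From time $T$ on, consider the true process while its decision is $x_3$ or $x_4=b_0^-$. The counts of $x_3$ and of the machine points do not change, and the increments of $D(x_3)$ have conditional mean at least $\nu$. By (A–1), this phase ends w.p.1. By (A–2) with $J=1$, it ends on the left with probability at most $e^{-4\nu^2T}\le\eta$. Otherwise it ends at a time $\tau$ with decision $b_0^+$ and $0<D(b_0^+)<1$.

The excluded events have total probability at most $2\eta+2\eta+\eta+3\eta+\eta=9\eta$. □

### Proof of Lemma 5

We treat a move to the right. For a move to the left, reverse the order of the points and replace $D^k(x)$ by

$$N^k(x)-D^k(x)=(1-\gamma)k-\sum_{x'>x}N^k(x').$$

This exchanges $\gamma$ with $1-\gamma$, and the open end with the closed end of the interval in (2). Neither change affects the argument.

Suppose first that $v'=v+1\le m$. Name five consecutive points

$$a:=b_v^-,\qquad b:=b_v^+,\qquad r:=r_v^+,\qquad r':=r_{v'}^-,\qquad b':=b_{v'}^-.$$

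We consider only the periods from the given stopping time until the first time $\tau$ at which the decision is none of these. Put $g:=z(A_v^+)\ge h$. The token moves right, so $z(A_v^-)\ge g+1$. Initially, by (5) and (6),

$$N(a)\ge L_{g+1},\qquad N(b)\le PU_g,\qquad L_h\le N(r)\le U_h,\qquad N(r')\le U_h.$$

By the *step* of a period we mean the increment of $D(r')$. When the decision is $a$, $b$ or $r$, no observation falls on vertex $v$, so this is also the increment of $D(b)$ and of $D(r)$. The step has conditional mean $\delta$ at $a,r',b'$ and $-\delta$ at $b,r$. A *visit* to a set of points is a maximal run of periods with decision in that set.

*Step 1: Little time is spent in $v'$ before the final passage.* Let $Z_j$ be the sum of the first $j$ steps taken at $\{r',b'\}$. By (A–1), outside an event of probability $e^{-\delta^2L_h/2}$,

$$Z_j>\delta j/2\quad\text{for all }j\ge L_h.\tag{A–3}$$

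A visit to $\{r',b'\}$ that ends with a return to $r$ starts with $D(r')>0$ and ends with $D(r')\le0$. Its steps have negative sum. By (A–3), all such visits together last fewer than $L_h$ periods. This has two consequences:

* There are at most $L_h$ passages from $r$ to $r'$.
* Whenever the decision is in $\{a,b,r\}$, vertex $v$ has gained fewer than $L_h$ observations. At such times $N(r)\le2U_h$ and $N(b)+N(r)\le(P+2)U_g$.

Since earlier visits have negative sums, we also have

$$Z_j\le D(r')\quad\text{whenever the decision is in }\{r',b'\}\text{ after }j\text{ steps taken there}.\tag{A–4}$$

*Step 2: Upper bounds on the time at $b$ and $r$.* Let $(I,R)$ be either $(\{r\},2U_h)$ or $(\{b,r\},(P+2)U_g)$. Divide the periods with decision in $I$ into successive groups of $\ell:=\lceil R/p\rceil$. At the start of a group, $D(r')\ge-R$ by Step 1. If all steps of the group are positive, then a passage from $r$ to $r'$ occurs within it, since $\ell\gamma>R$. Each group has this property with conditional probability at least $p^\ell$.

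Let $J:=\lceil2L_hp^{-2\ell}\rceil$. By (A–1), outside an event of probability $e^{-L_h}$, more than $L_h$ of the first $J$ groups have only positive steps. There are at most $L_h$ passages, so $J$ groups cannot be completed. By (3) and $L_h\le R$, we have $\ell J\le e^{CR}$. Hence the numbers of periods at $r$ and at $\{b,r\}$ are at most

$$E_1:=e^{2CU_h}\qquad\text{and}\qquad E_2:=e^{C(P+2)U_g},$$

respectively.

*Step 3: The decision does not leave on the left.* There are at most $E_2+1$ visits to $a$. Each starts with $D(b)>-1$, and $D(b)<1$ during the visit and at its end. So the sum of the first $j$ steps taken at $a$ never exceeds $2(E_2+1)$. By (A–1), outside an event of probability $e^{-\delta^2L_h/2}$, this sum exceeds $\delta j/2$ for all $j\ge L_h$. Therefore at most $8E_2/\delta$ periods are spent at $a$.

To leave $a$ on the left, $D(b)$ must fall to $-N(a)$ within one visit. This requires consecutive steps with sum at most $-(L_{g+1}-1)$. By (A–2), such a run starts among the first $\lfloor8E_2/\delta\rfloor$ steps at $a$ with probability at most

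$$\frac{8E_2}\delta\,e^{-8\delta(L_{g+1}-1)}\le\frac8\delta\,e^{8-L_h}.$$

Here we used $\delta L_{g+1}\ge\delta\Lambda U_g\ge5C(P+2)U_g$. We exclude this event as well.

*Step 4: Arrival at $v'$, and upper bounds on the gains.* The counts of $r'$ and $b'$ grow only in the at most $E_1$ periods at $r$. While the decision is in $\{r',b'\}$ we have $D(r')\le N(r')+N(b')$. By (A–3) and (A–4), only finitely many periods are spent there. Thus $\tau$ is finite. By Step 3, the decision at $\tau$ is $b_{v'}^+$, with $0<D(b_{v'}^+)<1$. The IDP is centered at $v'$.

At decision $r'$ we have $D(r')\le N(r')\le U_h+E_1\le2E_1$. By (A–3) and (A–4), at most $1+4E_1/\delta$ periods are spent at $r'$. The total time at the two rims is therefore at most

$$6E_1/\delta\le2^{4CU_h}-U_h=U_{h+4}-U_h,$$

for $L$ sufficiently large, since $e^2<2^4$. Only these periods produce observations at machine points, and both rims have color $i$. This proves the stated upper bounds on the gains.

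*Step 5: Lower bounds on the gains.* The visit to $r$ that ends with the first passage to $r'$ starts with $D(r)<1$ and ends with $D(r)\ge L_h$. Its steps sum to at least $L_h-1$. Put $J':=\lceil2L_{h+4}/\pi^2\rceil$, and apply (A–2) to the negatives of the steps at $r$. Outside an event of probability $J'e^{-8\delta(L_h-1)}$, no such run starts among the first $J'$ steps at $r$. Then at least $J'$ periods are spent at $r$.

Each of these periods produces a given target of $r$ with conditional probability $\pi$. By (A–1), outside an event of probability $ne^{-L_{h+4}}$, every target gains more than $\pi J'/2\ge L_{h+4}$ observations. The targets of $r$ are exactly the machine points $x$ outside $v$ with $i\in A(x)$.

The excluded events have total probability at most

$$2e^{-\delta^2L_h/2}+2e^{-L_h}+\frac8\delta e^{8-L_h}+J'e^{-8\delta(L_h-1)}+ne^{-L_{h+4}}.$$

Since $J'\le5\pi^{-2}2^{\delta L_h}$, this bound decays exponentially in $L_h$, with constants that depend only on $\gamma$ and $\varepsilon$. For $L$ sufficiently large it is at most $1/L_h$ for every $h$. This proves the first statement.

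Finally, suppose that $v'=m+1$. Put $r':=x_{n-1}$ and $b':=x_n$. At these two decisions no observation falls on a machine point, and the increment of $D(r')$ has conditional mean $\Delta\ge\delta$. Steps 1–3 therefore apply unchanged. They show that only finitely many periods are spent in $\{a,b,r\}$ and that the decision never leaves on the left. Hence it eventually stays in $\{x_{n-1},x_n\}$. □
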